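# The Worst-Case Number of Import Points on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The import vector machine (IVM) builds a sparse kernel logistic regression by repeatedly importing the training point that lowers the penalized loss the most. We determine how many points it may need for two separable classes, when every sub-model is fitted exactly and has no intercept. Suppose that $K(x,x)\le 1$ and that the $n$ training points have margin $\gamma$. With a small enough penalty, the IVM separates them using $O(\gamma^{-4}\ln^2 n)$ import points. For small $\gamma$ and $n\ge\gamma^{-50}$ this order is sharp. We construct high-dimensional data for the radial kernel on which the support vector machine has four distinct support points, while the IVM cannot separate with fewer than $\Omega(\gamma^{-4}\ln^2 n)$ import points, whatever fixed penalty is used. If the penalty may change at every step, a second example, with a linear kernel, gives the lower bound $\Omega(\gamma^{-4}/\ln(1/\gamma))$. The fourth power is caused by the selection rule. With a small penalty, importing the point with the largest partial derivative needs only $O(\gamma^{-2}\ln(2/\gamma)\ln^2 n)$ points.

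**Keywords:** forward selection, import vector machine, kernel logistic regression, lower bounds, margin, radial basis, sparsity.

## 1 Introduction

Consider training data $(x_1,y_1),\dots,(x_n,y_n)$ with $y_i\in\{-1,1\}$, and a classifier of the form $\mathrm{sign}\sum_{x_i\in S}a_iK(x,x_i)$. The cost of storing and evaluating it is proportional to $|S|$, so we want a small set $S$ that still classifies well.

Zhu & Hastie (2005) proposed the import vector machine (IVM), which chooses $S$ by forward selection in kernel logistic regression (KLR). In their experiments the number of import points was usually far below the number of support points of the support vector machine (SVM), and it did not tend to grow with $n$. They also proved that on separable data the full KLR fit converges in direction to the margin-maximizing SVM as the penalty vanishes. That theorem leaves open what the margin guarantees for the IVM itself.

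In this paper we answer that question, up to constant factors when $\gamma$ is small and $n\ge\gamma^{-50}$. If $K(x,x)\le1$ and the margin is $\gamma$, some set of at most $\gamma^{-2}$ training points always supports a separating classifier. The IVM with exact refitting needs of the order of
$$\gamma^{-4}\ln^2 n$$
points in the worst case. The lower bound holds for the radial kernel in high dimension, even when the fixed penalty is chosen after seeing the data, and on data where four points suffice for the SVM. We also show that a simpler selection rule recovers the exponent 2, up to logarithmic factors.

Section 2 reviews the IVM and earlier work. Section 3 gives the upper and lower bounds, and Section 4 treats the revised rule. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Import vector machines and the margin

Let $K$ be a positive semidefinite kernel with $K(x,x)\le1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of its reproducing kernel Hilbert space. Put $\phi_x=K(\cdot,x)$ and $z_i=y_i\phi_{x_i}$. The data *have margin $\gamma$* if some $f^\circ$ with $\|f^\circ\|=1$ satisfies $y_if^\circ(x_i)\ge\gamma>0$ for all $i$. The training error $\mathrm{err}(f)$ is the fraction of indices with $y_if(x_i)\le0$. Repeated observations are allowed. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

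### 2.1 The algorithm

For $\lambda>0$, KLR minimizes
$$H(f)=\frac1n\sum_{i=1}^n\ell\big(y_if(x_i)\big)+\frac\lambda2\|f\|^2,\qquad \ell(u)=\ln(1+e^{-u}).$$
For a set $S$ of training points, let $V_S=\mathrm{span}\{\phi_x:x\in S\}$. Let $f_S$ minimize $H$ over $V_S$, and write $H(S)=H(f_S)$. The following is the basic algorithm of Zhu & Hastie, run without a stopping rule.

**Algorithm 1** *IVM*

1. Start with $S_0=\emptyset$.
2. Given $S_m$, choose a training point $x$ that minimizes $H(S_m\cup\{x\})$, breaking ties arbitrarily.
3. Set $S_{m+1}=S_m\cup\{x\}$ and return to step 2.

We write $f_m=f_{S_m}$. Once all points have been imported, the sequence stays constant.

### 2.2 Earlier work

The benchmark for sparsity is the perceptron. By the theorem of Novikoff (1962), it separates data of margin $\gamma$ after at most $\gamma^{-2}$ updates, and so uses at most $\gamma^{-2}$ training points (see Graepel *et al.*, 2001). Orthonormal $z_i$ show that no method can do better in general. Cotter *et al.* (2013) gave optimal sparsity guarantees for approximating an SVM on data that need not be separable.

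The usual analyses of greedy selection depend on the $\ell_1$ norm of the coefficients (e.g., Shalev-Shwartz *et al.*, 2010). In that norm a kernel margin $\gamma$ guarantees a margin $\gamma^2$, and Srebro (2007) showed that such a quadratic loss can occur. Thus AdaBoost (Freund & Schapire, 1997), applied to the functions $\pm\phi_{x_i}$, separates the data in $O(\gamma^{-4}\ln n)$ rounds. These results give no lower bound for the IVM, which refits every coefficient and has no $\ell_1$ constraint.

For least squares, greedy selection can be delayed by a supply of slightly more attractive columns (e.g., Altschuler *et al.*, 2016), and our examples use that idea. The extra difficulty here is that every column is also a labelled observation, which must satisfy the margin condition. In the opposite direction, Siegel & Xu (2022) used a volume argument to show that refitting speeds up the orthogonal greedy algorithm on dictionaries of small entropy. Randomly sampled subsets have been analysed by Marteau-Ferey *et al.* (2019) and Della Vecchia *et al.* (2020). We know of no earlier margin-based lower bound for the IVM beyond $\gamma^{-2}$.

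## 3 The number of import points

### 3.1 An upper bound

**Theorem 1** *Suppose the data have margin $\gamma$. Let $0<\epsilon\le1$, $\Lambda=\ln(2e/\epsilon)$ and*
$$0<\lambda\le\frac{\gamma^2\epsilon}{64\Lambda^2}.\tag{1}$$
*Then Algorithm 1 satisfies $\mathrm{err}(f_m)<\epsilon$ for all $m\ge192\,\gamma^{-4}\Lambda^2$.*

With $\epsilon=1/n$, the data are separated by $O(\gamma^{-4}\ln^2n)$ import points. The proof is a boosting argument in which each step changes only the newest coefficient, so one might expect the bound to be very loose. The next theorem shows that it is attained.

### 3.2 A matching lower bound for the radial kernel

**Theorem 2** *There are absolute constants $\gamma_0,c,C>0$ with the following property. Let $K(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$, $0<\gamma\le\gamma_0$ and $n\ge\gamma^{-50}$. Then there is a training set of size $n$, in dimension $O(\gamma^{-4}\ln^2n)$, such that:*

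*(a) The data have margin $\gamma$, and the margin-maximizing SVM has four distinct support points.*

*(b) For every $\lambda\in(0,n^{-1/2}]$ and every $m\le c\,\gamma^{-4}\ln^2n$, Algorithm 1 has*
$$\mathrm{err}(f_m)\ge0.02\,\exp\big(-C\gamma^2\sqrt m\big).$$

*(c) For every $\lambda>0$ and every $m\le c\,\gamma^{-4}\ln^2n$, Algorithm 1 has $\mathrm{err}(f_m)>0$.*

In the example, every informative training point carries a large nuisance component, which we call a *mask*. Two such points can cancel each other's masks and separate nearly all the data. Algorithm 1 tries them one at a time, and a single masked point lowers $H$ by only $O(\gamma^4Q)$, where $Q$ is the fraction of observations still misclassified.

The data also contain unmasked *decoys*, each of which corrects one small group. The classes are unbalanced, so correcting a group of mass $q$ lowers $H$ by about $q\ln(1/Q)$. Groups of mass about $\gamma^4Q/\ln(1/Q)$ are therefore enough to divert the algorithm. At that pace, bringing $Q$ down to $n^{-c}$ takes of the order of $\gamma^{-4}\ln^2n$ steps.

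**Remarks:** Part (b) matches the dependence on $\epsilon$ in Theorem 1. Part (c) shows that the worst case of the IVM exceeds even the AdaBoost bound, by a factor of order $\ln n$.

Zhu & Hastie stop when the relative change in $H$ over $\Delta k$ steps falls below a tolerance. By (7) below, in case (b) the relative change between steps 1 and $1+\Delta k$ is $O(\gamma^4\Delta k)$. For fixed $\Delta k$, a fixed tolerance and small $\gamma$, their rule therefore stops by step $1+\Delta k$, with training error at least 2%.

### 3.3 Varying the regularization parameter $\lambda$

Zhu & Hastie also suggest lowering $\lambda$ during the run while keeping the points already imported. The next result covers every such schedule, including adaptive ones.

**Theorem 3** *There are absolute constants $\gamma_0,c>0$ with the following property. For $0<\gamma\le\gamma_0$ there is a training set of margin $\gamma$, for the linear kernel on a Euclidean unit ball, such that if step $k$ of Algorithm 1 uses any parameter $\lambda_k>0$, then*
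$$\mathrm{err}(f)\ge\gamma^2/2\qquad\text{for all } f\in V_{S_m}\text{ and all } m\le\frac{c\,\gamma^{-4}}{\ln(1/\gamma)}.$$
*If only schedules with all $\lambda_k\le\gamma^2$ are allowed, the training set can be chosen so that $\gamma^2/2$ is replaced by $1/10$.*

The dependence on $\gamma$ therefore survives the tuning of $\lambda$. For penalties at most $\gamma^2$, it already appears at a constant error rate.

## 4 A revised selection rule

The *score* of a training point $x$ is the absolute value of the partial derivative of $H$ with respect to its coefficient:
$$\left|\frac1n\sum_{i=1}^n\frac{y_iK(x_i,x)}{1+e^{y_if_m(x_i)}}-\lambda f_m(x)\right|.$$

**Algorithm 2** *Selection by score*

Run Algorithm 1, but in step 2 choose a point with the largest score.

This is the fully corrective greedy rule studied by Shalev-Shwartz *et al.* (2010). It fits one sub-model per step instead of one per candidate. From a given $S$, it never lowers $H$ more than Algorithm 1 does, yet its worst case is much better.

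**Theorem 4** *Under the assumptions of Theorem 1, Algorithm 2 satisfies $\mathrm{err}(f_m)<\epsilon$ for all $m\ge C\gamma^{-2}\ln(2/\gamma)\,\Lambda^2$.*

The score ignores the curvature that a mask creates, so Algorithm 2 is willing to import a masked point. Later refits can use that point to cancel the same mask elsewhere. Since the Hessian of the loss has bounded trace, there can be only a few independent large masks.

## 5 Discussion

For small $\gamma$ and $n\ge\gamma^{-50}$, the worst-case numbers of points needed to separate the data are as follows.

| Selection method | Number of points |
|---|---|
| Best subset, or perceptron | $\Theta(\gamma^{-2})$ |
| Largest score, small fixed $\lambda$ | $O(\gamma^{-2}\ln(1/\gamma)\ln^2n)$ |
| Largest decrease (IVM), best fixed $\lambda$ | $\Theta(\gamma^{-4}\ln^2n)$ |

These results do not contradict the experiments of Zhu & Hastie. Many of their data sets are noisy, and on noisy data the number of support points typically grows linearly with $n$ (Steinwart, 2003). The results do show that a margin assumption cannot explain the sparsity observed there, even together with a very sparse SVM.

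Our bounds concern training error, two classes and exact refitting without an intercept. We have not analysed the one-step Newton approximation that Zhu & Hastie use to speed up the search. Our examples are high-dimensional, and the worst case for the radial kernel in a fixed dimension remains open. We also do not know whether the logarithms in Theorems 3 and 4 are needed.

## Appendix

Let $w(u)=-\ell'(u)=1/(1+e^u)$ and $\psi(d)=\min(d^2,|d|)$. We have $\ell''=w(1-w)\le w$ and $|\ell'''|\le\ell''$. Integrating twice, as in Bach (2010), and using $e^{-|d|}-1+|d|\ge\psi(d)/3$, we get
$$\ell(u+d)\ge\ell(u)-w(u)d+\tfrac13\ell''(u)\psi(d),\tag{2}$$
$$\ell(u+d)\le\ell(u)-w(u)d+\tfrac e2w(u)d^2\qquad(|d|\le1).\tag{3}$$
For a fit $f=f_S$, define
$$w_i=w(y_if(x_i)),\qquad W=\frac1n\sum_iw_i,\qquad h=\frac1n\sum_iw_iz_i,\qquad g=h-\lambda f=-\nabla H(f).$$
Optimality gives $g\perp V_S$. Equivalently, $\lambda f=P_Sh$, where $P_S$ is the orthogonal projection onto $V_S$. The score of $x_i$ is $|\langle g,z_i\rangle|$.

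### Proof of Theorem 1

**Lemma 5** *Assume margin $\gamma$ and (1). If $H(S)\ge\epsilon/2$, then*
$$W\ge\frac{H(S)}{2\Lambda},\qquad\lambda\le\frac{\gamma^2W}{16},\qquad\max_i\langle g,z_i\rangle\ge\frac{\gamma^2W}4.$$

**Proof** Write $H=H(S)\le\ln2$, and let $\mathrm{Ent}$ be the binary entropy. We have $\ell(u)=\mathrm{Ent}(w(u))-uw(u)$ and $\langle h,f\rangle=\lambda\|f\|^2$. By concavity,
$$H\le\mathrm{Ent}(W)\le W\ln(e/W).$$
Let $s=\ln(e/H)\in[1,\Lambda]$. The function $x\ln(e/x)$ increases on $(0,1]$, and its value at $H/(2s)$ is $H(s+\ln2s)/(2s)\le H$. Hence $W\ge H/(2\Lambda)\ge\epsilon/(4\Lambda)$.

Condition (1) now gives $\lambda\le\gamma^2W/(16\Lambda)$. It follows that
$$\lambda^2\|f\|^2\le2\lambda H\le4\lambda\Lambda W\le\gamma^2W^2/4,$$
and so $\|g\|\ge\langle g,f^\circ\rangle\ge\gamma W/2$. Since $g\perp f$,
$$W\max_i\langle g,z_i\rangle\ge\langle g,h\rangle=\|g\|^2\ge\gamma^2W^2/4.\qquad\square$$

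Suppose $H(S_m)\ge\epsilon/2$. Take the maximizing $z_i$ and $t=\gamma^2/12$. By (3) and Lemma 5,
$$H(S_m)-H(f_m+tz_i)\ge\frac{t\gamma^2W}4-\frac32t^2W=\frac{\gamma^4W}{96}\ge\frac{\gamma^4H(S_m)}{192\Lambda}.$$
Algorithm 1 achieves at least this decrease. Since $e^{-\Lambda}\ln2<\epsilon/2$, we have $H(S_m)<\epsilon/2$ once $m\ge192\gamma^{-4}\Lambda^2$. Then $\mathrm{err}(f_m)\le H(S_m)/\ln2<\epsilon$. $\square$

### Proof of Theorem 2

By rescaling the inputs we may take $\sigma=1$. Throughout, $\gamma_0$ is sufficiently small, so that $n$ is sufficiently large.

**The data.** Let $\theta=10C_1\gamma^4$, where $C_1\ge1$ is the absolute constant in Lemma 6 below. Put
$$\rho=30\gamma,\quad G=\lceil\gamma^{-2}\rceil,\quad T=\Big\lfloor\frac{\ln^2n}{400\,\theta}\Big\rfloor,\quad r(t)=\sqrt{9+\theta t},\quad R(t)=e^{-r(t)}.$$
An input has the form $(s,s',a,\xi,\zeta)$, with $s,s',a\in\mathbb R$, $\xi\in\mathbb R^{4T+1+G}$ and $\zeta\in\mathbb R^2$. We call the coordinate vectors $e_0,\dots,e_{4T},e'_1,\dots,e'_G$ of the $\xi$-space *sites*.

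| Name | Inputs | Label | Copies of each input |
|---|---|---|---|
| Positive bulk | $(\rho,0,\pm1,e'_k,0)$, $1\le k\le G$ | $+1$ | $n_+$ |
| Group $j$, $1\le j\le4T$ | $(-\rho,0,\pm1,e_j,0)$ | $-1$ | $\lfloor n(R(j-1)-R(j))/2\rfloor$ |
| Decoy $d_j$, $0\le j\le4T$ | $(0,\rho,0,e_j,0)$ | $+1$ | 1 |
| $x_+$ | $(\gamma,\gamma,1,0,0)$ | $+1$ | 1 |
| $x_-$ | $(-\gamma,-\gamma,1,0,0)$ | $-1$ | 1 |
| $x_A$ | $(0,0,1,0,(D,\delta))$ | $+1$ | 12 |
| $x_B$ | $(0,0,1,0,(D,-\delta))$ | $-1$ | 1 |

Here $\delta$ is chosen so that $K(x_A,x_B)=1/2$, and $D$ is fixed in the proof of (c). We take $n_+$ as large as possible and fill the fewer than $2G$ remaining places with copies of $d_0$.

The points in the first two rows are the *main* points. The other observations number at most $CT$. Every input other than a decoy has $a=\pm1$ and is called *masked*.

Let $p$ and $q_j$ be the fractions of the sample in the positive bulk and in group $j$, and let $Q_m=\sum_{j>m}q_j$. Then $Q_0\le e^{-3}$ and $p\ge0.9$. We have $\theta\ge n^{-0.08}$ and
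$$-R'=\frac{\theta R}{2r},\qquad R''\ge\frac{\theta^2R}{4r^2},\qquad R(T)\asymp n^{-1/20},\qquad R(4T)\asymp n^{-1/10}.$$
Rounding changes each $q_j$ by at most $2/n$. Consequently, for $0\le m\le T$,
$$\tfrac12R(m)\le Q_m\le R(m),\qquad q_{m+1}\ge\frac{\theta R(m)}{3r(m)},\qquad q_j\le\gamma^2Q_m\quad(j>m),\tag{4}$$
$$q_j\ge n^{-1/4}\quad(1\le j\le4T),\qquad q_{m+1}-q_j\ge n^{-1/4}\quad(j\ge m+2).\tag{5}$$

**Proof of (a).** Let
$$f^*=\alpha(\phi_{x_+}-\phi_{x_-})+2(\phi_{x_A}-\phi_{x_B}),\qquad\alpha=(1-e^{-4\gamma^2})^{-1}.$$
The first difference vanishes at $x_A$ and $x_B$, and the second vanishes at all the other inputs. Hence $yf^*(x)=1$ at $x_+,x_-,x_A,x_B$. At every other input,
$$yf^*(x)\ge2\alpha\sinh(\rho\gamma)\,e^{-5/2-\rho^2}\ge15\,e^{-5/2-\rho^2}>1.$$
The four coefficients have the signs of their labels. So $f^*$ satisfies the optimality conditions for minimizing $\|f\|$ subject to $y_if(x_i)\ge1$. Finally, $\|f^*\|^2=2\alpha+4\le\gamma^{-2}$, so the data have margin $\gamma$.

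**Sub-models made of decoys.** Until the proof of (c), assume $\lambda\le n^{-1/2}$. Define
$$\Phi(Q)=\min_b\{p\,\ell(b)+Q\,\ell(-b)\}=p\ln(1+Q/p)+Q\ln(1+p/Q).$$
The minimum is attained at $b=\ln(p/Q)$. The function $\Phi$ is concave, $\Phi'(Q)=\ln(1+p/Q)\ge1$ for $Q\le Q_0$, and $\Phi(Q_0)\le0.21$.

At a main point with site $\xi$,
$$\phi_{d_j}=e^{-\rho^2-3/2}\big(1+(e-1)\mathbf 1[\xi=e_j]\big).\tag{6}$$
Let $S=\{d_0\}\cup\{d_j:j\in J\}$, where $J\subset\{1,\dots,4T\}$ and $|J|\le T$. Let $Q=\sum_{j\notin J}q_j$. By (6), a function in $V_S$ takes one value on each group $j\in J$ and a common value on all the other main points. These values can be chosen freely. We claim that
$$\Phi(Q)\le H(S)\le\Phi(Q)+\eta,\qquad\eta=n^{-1/3}.\tag{7}$$
The lower bound follows by dropping nonnegative terms. For the upper bound, choose the value $-\ln n$ on the groups in $J$ and the value $\ln(p/Q)$ on the other main points. The coefficients have absolute sum at most $CT\ln n$, which bounds both $\|f\|$ and $\sup|f|$. The penalty, the groups in $J$ and the observations that are not main points then contribute at most $CT^2(\ln n)^2(\lambda+1/n)\le\eta$.

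**Lemma 6** *Let $x$ be masked. Then $H(\{x\})\ge\Phi(Q_0)+c$. Moreover, there is an absolute constant $C_1$ such that for $0\le m\le T$,*
$$H(\{d_0,\dots,d_m,x\})\ge\Phi(Q_m)-C_1\gamma^4Q_m.$$

**Proof** Write $x=(s,s',a,\xi,\zeta)$, so that $|s|\le\rho$. All main points $x_i=(y_i\rho,0,a_i,\xi_i,0)$ have the same norm. Therefore $\phi_x(x_i)$ is a constant multiple of
$$(1+\kappa a_i)\exp(y_i\rho s+\xi\cdot\xi_i)=1+\kappa a_i+\varepsilon_i,\qquad\kappa=a\tanh1.$$
Here $|\varepsilon_i|\le4\rho^2$ if $\xi_i\ne\xi$, and $|\varepsilon_i|\le4$ in all cases.

We keep only the losses of the positive bulk and of the groups $j>m$. Let $E_+$ and $E_-$ denote averages over these two sets. On them, a function in the enlarged sub-model has the form $b'+t(\kappa a_i+\varepsilon_i)$. Write it as $b+u_i$, where $b=\ln(p/Q_m)>0$, and put
$$\pi=p\,w(b)=Q_m\,w(-b)=\frac{pQ_m}{p+Q_m}.$$
Apply (2) to the positive points, using $\ell''(b)\ge w(b)/2$, and apply convexity to the negative points. The loss is at least
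$$\Phi(Q_m)+\pi\,(E_-u-E_+u)+\frac\pi6E_+\psi(u).$$

Since $E_\pm a_i=0$, the last inequality in (4) gives
$$|E_-u-E_+u|\le(8\rho^2+4/G+4\gamma^2)|t|\le C_0\gamma^2|t|,\qquad C_0=7208.$$
At a positive site other than $\xi$, the two values of $u_i$ differ by at least $|t|(2\tanh1-8\rho^2)\ge|t|$. One of them therefore has $\psi(u_i)\ge\psi(t)/4$. At least half of the positive sites are of this kind, so $E_+\psi(u)\ge\psi(t)/16$. The loss is thus at least
$$\Phi(Q_m)+\pi\big(\psi(t)/96-C_0\gamma^2|t|\big).\tag{8}$$
When $C_0\gamma^2\le1/96$, the bracket is at least $-24C_0^2\gamma^4$. As $\pi\le Q_m$, this proves the second claim with $C_1=24C_0^2$.

For the first claim, the function is $t(1+\kappa a_i+\varepsilon_i)$, and (8) applies with $m=0$ and $\pi\ge c$. If $|t|\ge1/2$, the bracket in (8) is at least a positive absolute constant. If $|t|<1/2$, the function is at most 1 at all positive sites except possibly one. The loss is then at least $p(1-1/G)\ell(1)>0.27$, whereas $\Phi(Q_0)\le0.21$. $\square$

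**Proof of (b).** We show that Algorithm 1 imports $d_0,d_1,\dots,d_T$, in this order.

At the first step, $H(\{d_0\})\le\Phi(Q_0)+\eta$, so Lemma 6 excludes the masked points. A multiple of $\phi_{d_j}$ with $j\ge1$ equals $eb$ on group $j$ and $b$ on the other main points, for some $b$. If $b<1$, its loss is at least $p\,\ell(1)>0.27$. If $b\ge1$, its loss is at least
$$\Phi(Q_0)+q_j\big(\ell(-eb)-\ell(-b)\big)\ge\Phi(Q_0)+q_j/2>\Phi(Q_0)+\eta,$$
by (5). So $d_0$ is imported first.

Now suppose the current set is $S=\{d_0,\dots,d_m\}$ with $m<T$. By (4), $\Phi'(Q_m)\ge r(m)+\ln0.9\ge0.9\,r(m)$. Using (7), concavity and (4),
$$H(S\cup\{d_{m+1}\})\le\Phi(Q_m)-q_{m+1}\Phi'(Q_m)+\eta\le\Phi(Q_m)-3C_1\gamma^4R(m)+\eta.$$
Since $\eta<\gamma^4R(m)$, this is less than $\Phi(Q_m)-C_1\gamma^4Q_m$. By Lemma 6 and (7), $d_{m+1}$ is strictly better than every masked point and every copy of an imported point. For $j\ge m+2$, (5) and (7) give
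$$H(S\cup\{d_j\})\ge\Phi(Q_m-q_j)\ge\Phi(Q_{m+1})+n^{-1/4}>H(S\cup\{d_{m+1}\}).$$
This completes the induction.

For $1\le m\le T$, the fit $f_m$ therefore takes a single value on the positive bulk and the groups $j\ge m$. Hence
$$\mathrm{err}(f_m)\ge\min(p,Q_{m-1})\ge\tfrac12R(m)\ge0.02\,e^{-\sqrt{\theta m}}.$$
The case $m=0$ is trivial. This proves (b).

**Proof of (c).** In view of (b), it suffices to choose $D$ so that $f_S$ misclassifies $x_A$ or $x_B$ for every $S$ and every $\lambda\ge3/n$.

If $S$ contains neither point, then $f_S(x_A)=f_S(x_B)$, and one of the two is misclassified.

Otherwise, consider $n\lambda f_S=P_S(nh)$. The contribution of $x_A$ and $x_B$ to $nh$ is $\alpha'\phi_{x_A}-\beta'\phi_{x_B}$, where $\alpha'=12\,w(f_S(x_A))$ and $0<\beta'<1$. The rest of $nh$ has norm at most $n$ and lies in the span of the other kernel functions. That span is finite-dimensional and does not depend on $D$. As $D\to\infty$, its angle to $\mathrm{span}\{\phi_{x_A},\phi_{x_B}\}$ tends to a right angle.

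We can therefore fix $D$ so large that, for all $S$ and $\lambda$, the values of $n\lambda f_S$ at $x_A$ and $x_B$ are within $1/4$ of those of $P_{S\cap\{x_A,x_B\}}(\alpha'\phi_{x_A}-\beta'\phi_{x_B})$. According as $S$ contains only $x_A$, only $x_B$, or both, the latter values are
$$\Big(\alpha'-\tfrac{\beta'}2,\ \tfrac{\alpha'}2-\tfrac{\beta'}4\Big),\qquad\Big(\tfrac{\alpha'}4-\tfrac{\beta'}2,\ \tfrac{\alpha'}2-\beta'\Big),\qquad\Big(\alpha'-\tfrac{\beta'}2,\ \tfrac{\alpha'}2-\beta'\Big).$$
In each case,
$$n\lambda f_S(x_A)\le\alpha'+\tfrac14,\qquad n\lambda f_S(x_B)\ge\tfrac{\alpha'}2-\tfrac54.$$
If $x_B$ is classified correctly, the second inequality gives $\alpha'<5/2$. Then $w(f_S(x_A))<1/4$, so $f_S(x_A)>1$. The first inequality now gives $n\lambda<3$. $\square$

### Proof of Theorem 3

We describe the vectors $z=yx$ with rational weights, which can be realized by replication. We use the unnormalized objective $\sum_z\mathrm{weight}(z)\,\ell(\langle z,f\rangle)+\lambda\|f\|^2/2$.

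**The data.** Put
$$L=\lceil\log_2(4/\gamma^2)\rceil,\qquad T=\lfloor c_0\gamma^{-4}/L\rfloor,\qquad\eta_l^2=2^{-l}/T,$$
where $c_0$ is a small absolute constant. The constants $c$ and $C$ in the estimates below do not depend on $c_0$. Take $\mu=1/\lceil\gamma^{-2}\rceil$ for the first assertion and $\mu=1$ for the second.

All vectors named $a$, $u$, $v$ or $e$ in the table are orthonormal. Within each block, the weight is shared equally among the main points.

| Block | Main points | Total weight | Light points |
|---|---|---|---|
| A | $\gamma u_A\pm a$ | 1 | $u_A$ |
| B | $\gamma u_B+e'_j$, $j\le T$ | 1 | $u_B$ |
| 0 | $\gamma u_0+e_j\pm a$, $j\le2T$ | $\mu$ | $v_0$ and $v_0+e_j$, $j\le2T$ |
| $l=1,\dots,L$ | $\gamma\sqrt L\,u_l\pm a$ | $\mu/L$ | $v_l$ and $v_l+\eta_lu_l+e_{lk}$, $k\le T$ |

The light points will receive a very small common weight $\omega>0$. Points that involve $a$ are *masked*, and the others are *unmasked*.

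Every $z$ has $\|z\|^2\le3$, and has inner product at least $\gamma$ with
$$u_A+u_B+u_0+L^{-1/2}\sum_{l=1}^Lu_l+\gamma\sum_{l=0}^Lv_l.$$
This vector has squared norm at most 5. The total weight will also be at most 5. To obtain the normalization of the theorem, use the construction with $4\gamma$ in place of $\gamma$, divide the vectors by $\sqrt3$, and divide the weights by their sum. The margin is then at least $\gamma$. A normalized penalty at most $\gamma^2$ corresponds to an unnormalized penalty at most $(4\gamma)^2$.

Let $S$ consist of fewer than $T$ unmasked points. Every $f\in V_S$ vanishes on at least half of the main weight of block 0, so $\mathrm{err}(f)\ge\mu/10$. This gives both error bounds in the theorem. It remains to show that the next imported point is also unmasked. We prove this for all $\lambda\le\gamma^2$, and for all $\lambda>0$ when $\mu\le\gamma^2$.

**Two estimates of the decrease.** First take $\omega=0$, keeping the light points as candidates. Let $\Delta(z)=H(S)-H(S\cup\{z\})$. Since $\ell''\le1/4$, moving along $z$ alone gives
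$$\Delta(z)\ge\frac{\langle g,z\rangle^2}{2\lambda\|z\|^2+\frac12\sum_{z'}\mathrm{weight}(z')\langle z',z\rangle^2}.\tag{9}$$

Now let $z$ be masked, and consider a function in the enlarged sub-model with coefficient $t$ on $z$. Its inner product with $a$ is $\pm t$, whereas $f_S\perp a$. In each pair $z'\pm a$, one margin therefore changes by at least $|t|$. Let
$$\Gamma=\sum_{z'\text{ masked}}\mathrm{weight}(z')\,\ell''(\langle z',f_S\rangle).$$
By (2) and $g\perp V_S$, the decrease is at most $|t\langle g,z\rangle|-\Gamma\psi(t)/6-\lambda t^2/2$. Hence
$$\Delta(z)\le\frac{C\langle g,z\rangle^2}{\Gamma+\lambda}\qquad\text{if $z$ is masked and }|\langle g,z\rangle|\le\Gamma/6.\tag{10}$$

**Scores of the masked points.** The minimization over $V_S$ separates into blocks, $g=(I-P_S)h$ within each block, and $\langle g,a\rangle=0$ by symmetry.

In a block $l\ge1$, the component $h_l$ of $h$ is a positive multiple of $u_l$ with $\|h_l\|\le\mu\gamma/\sqrt L$. The masked scores there are at most $\mu\gamma^2$.

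In block 0 we have $|\langle g,u_0\rangle|\le\mu\gamma$. If $v_0+e_j\notin S$, then $\langle g,e_j\rangle=\mu/(4T)$. Suppose $k$ of the points $v_0+e_j$ lie in $S$. Their $k$ values $\langle g,e_j\rangle$ all equal $-\langle g,v_0\rangle$. The component of $g$ in the span of $v_0$ and these $e_j$ is no longer than the corresponding component of $h$, whose squared norm is at most $k(\mu/2T)^2$. So each of the $k$ values is at most $\mu/(2T)$ in absolute value. The masked scores in block 0 are thus at most $2\mu\gamma^2$.

If $u_A\notin S$, then $\Gamma\ge1/4$ and all masked scores are at most $2\gamma^2$. By (10), every masked point has $\Delta\le C\gamma^4/(1+\lambda)$. By (9), $\Delta(u_A)\ge c\gamma^2/(1+\lambda)$, which is at least twice as large.

Assume from now on that $u_A\in S$. The masked points of block A have score zero. Their common margin $b\ge0$ solves $w(b)=\lambda b/\gamma^2$, so $w(b)\ge\min(1/4,\lambda/\gamma^2)$. Block 0 contributes at least $\mu/8$ to $\Gamma$. Thus $\Gamma\ge c\,(\mu+\min(1,\lambda/\gamma^2))$, and (10) gives, for every masked $z$,
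$$\Delta(z)\le\begin{cases}C\gamma^4\min(\mu,\ \mu^2\gamma^2/\lambda),&\lambda\le\gamma^2,\\[2pt] C\mu^2\gamma^4/(1+\lambda),&\lambda>\gamma^2.\end{cases}\tag{11}$$

**A better unmasked point.** There are three cases.

*Case 1: $\lambda\le\mu/T$.* Choose $j$ with $v_0+e_j\notin S$. Since $\langle g,e_j\rangle=\mu/(4T)$, one of $v_0$ and $v_0+e_j$ has score at least $\mu/(8T)$. By (9), it has $\Delta\ge c\mu/T$.

*Case 2: $\mu/T<\lambda\le\gamma^2$.* Let $\beta=\min(1,\lambda/(\mu\gamma^2))$, so that $\beta\ge\gamma^2$. Choose $l\in\{1,\dots,L\}$ with $\beta/4<2^{-l}\le\beta/2$. By the Cauchy–Schwarz inequality, every $f\in V_S$ has $|\langle f,u_l\rangle|\le\eta_l\sqrt T\|f\|$. Hence $\|P_Su_l\|^2\le\beta/2$.

The main points of block $l$ have margin $\gamma\sqrt L\,\|h_l\|\,\|P_Su_l\|^2/\lambda\le1/2$. Since $w(1/2)>1/3$,
$$\langle g,u_l\rangle=\|h_l\|\big(1-\|P_Su_l\|^2\big)\ge\frac{\mu\gamma}{6\sqrt L}.$$
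Choose $k$ with $v_l+\eta_lu_l+e_{lk}\notin S$, so that $\langle g,e_{lk}\rangle=0$. Either this point or $v_l$ has score at least $\eta_l\mu\gamma/(12\sqrt L)$. Since $\mu\gamma^2\eta_l^2\le\lambda$, (9) gives
$$\Delta\ge\frac{c\,\eta_l^2\mu^2\gamma^2}{L\lambda}\ge\frac c{TL}\min(\mu,\ \mu^2\gamma^2/\lambda).$$

*Case 3: $\lambda>\gamma^2$ and $\mu\le\gamma^2$.* The component of $f_S$ in block B has squared norm at most $2\ln2/\lambda$. A main point $\gamma u_B+e'_j$ outside $S$ therefore has margin at most $1.2$, and $\langle g,e'_j\rangle\ge c/T$. Either this point or $u_B$ has score at least $c/T$, and so has $\Delta\ge c/(T^2(1+\lambda))$.

For small $c_0$, the decrease found in each case is at least twice the bound (11). The best unmasked point therefore beats every masked point by at least $\tau/(1+\lambda)$, for some $\tau>0$ that does not depend on $S$ or $\lambda$.

**Restoring the light points.** Let $H^\omega_\lambda(S)$ be the optimal value when the light points have weight $\omega$, with the constant $\ln2$ subtracted from each of their losses. There are finitely many sets $S$. It suffices to show for each of them that
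$$(1+\lambda)\,|H^\omega_\lambda(S)-H^0_\lambda(S)|\to0\quad\text{as }\omega\to0,\text{ uniformly in }\lambda.$$
Both minimizers have norm at most $C/\lambda$, so the difference is $O(\omega/\lambda)$. This settles the range $\lambda\ge\lambda_0$, for any fixed $\lambda_0>0$. For $\lambda<\lambda_0$, both values lie between $\lim_{\lambda\to0}H^0_\lambda(S)-O(\omega)$ and $H^0_{\lambda_0}(S)+O(\omega/\lambda_0)$. Choosing first $\lambda_0$ and then $\omega$ small completes the proof. $\square$

### Proof of Theorem 4

We combine a volume argument in the manner of Siegel & Xu (2022) with the dyadic argument behind the Rademacher–Menshov inequality. The latter controls the logistic weights, which change at every step.

Let $J=\lceil\log_2\gamma^{-2}\rceil+1$ and $M=\lceil\gamma^{-2}/J\rceil$. Then $M<2^J$ and $M\le2\gamma^{-2}$. Consider $M$ consecutive steps of Algorithm 2, and renumber the fits as $f_0,\dots,f_M$. Let $w_{ki}$, $W_k$ and $g_k$ be the quantities belonging to $f_k$.

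**Lemma 7** *If $H(f_M)\ge\epsilon/2$, then $\Delta:=H(f_0)-H(f_M)\ge W_0/(6144J^2)$.*

**Proof** We may assume $\Delta\le W_0/(4J^2)$.

The quantity $\ell(u)-\ell(u')-\ell'(u')(u-u')$ is the Kullback–Leibler divergence of Bernoulli$(w(u'))$ from Bernoulli$(w(u))$. It is therefore at least $(\sqrt{w(u)}-\sqrt{w(u')})^2$. For $j<k$ we have $g_k\perp f_j-f_k$, and so
$$\frac1n\sum_i\big(\sqrt{w_{ji}}-\sqrt{w_{ki}}\big)^2\le H(f_j)-H(f_k).\tag{12}$$
In particular $\sqrt{W_k}\ge\sqrt{W_0}-\sqrt\Delta\ge\sqrt{W_0}/2$. By Lemma 5, each of the $M$ points has score at least $s=\gamma^2W_0/16$ when it is imported.

Every interval $[0,k]$ with $k\le M$ is a union of at most $J$ dyadic intervals. By the Cauchy–Schwarz inequality, $\max_k(\sqrt{w_{ki}}-\sqrt{w_{0i}})^2$ is at most $J$ times the sum of the squared increments of $k\mapsto\sqrt{w_{ki}}$ over all dyadic intervals in $[0,M]$. After averaging over $i$, (12) shows that the intervals of any one length contribute at most $\Delta$ to this sum. There are at most $J$ lengths. Hence $\bar w_i=\max_kw_{ki}$ satisfies
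$$\frac1n\sum_i\bar w_i\le2W_0+2J^2\Delta\le3W_0.$$

Put $\alpha=W_0/M$, so that $\alpha\ge\lambda$ by Lemma 5. Define the quadratic form
$$B(v)=\frac1n\sum_i\bar w_i\,v(x_i)^2+\alpha\|v\|^2.$$
The $M$ imported kernel functions are linearly independent, because each had a nonzero score when it was imported. Apply the Gram–Schmidt process to them with respect to $B$, without normalizing, and call the results $v_1,\dots,v_M$.

The product $\prod_kB(v_k)$ equals the determinant of $B$ on the span of these functions, times their ordinary Gram determinant. The Gram determinant is at most 1. The trace of $B$ on the span is at most $3W_0+M\alpha=4M\alpha$. Therefore
$$\prod_{k=1}^MB(v_k)\le(4\alpha)^M.\tag{13}$$

Since $g_{k-1}$ is orthogonal to the functions imported earlier, $|\langle g_{k-1},v_k\rangle|\ge s$. Let $t=s/(6\sqrt\alpha)$, and note that $t\le\sqrt\alpha$. The perturbation $\pm t\,v_k/\sqrt{B(v_k)}$ is available at step $k$ and has norm at most 1. By (3),
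$$H(f_{k-1})-H(f_k)\ge\frac{ts}{\sqrt{B(v_k)}}-\frac32t^2.$$
Sum over $k$, and use (13) with the inequality of arithmetic and geometric means:
$$\Delta\ge M\Big(\frac{ts}{2\sqrt\alpha}-\frac32t^2\Big)=\frac{Ms^2}{24\alpha}=\frac{M^2\gamma^4W_0}{6144}\ge\frac{W_0}{6144J^2}.\qquad\square$$

By Lemmas 5 and 7, each block of $M$ steps either brings $H$ below $\epsilon/2$ or multiplies it by at most $1-c/(J^2\Lambda)$. So $H<\epsilon/2$ after at most $CJ^2\Lambda^2$ blocks. Since $J\le2\gamma^{-2}$, this takes at most $C\gamma^{-2}J\Lambda^2$ steps. From then on, $\mathrm{err}(f_m)\le H(f_m)/\ln2<\epsilon$. $\square$
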